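# Confidence Regions for Sums under Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under personalized local zero-concentrated differential privacy, truncation estimates a sum with an error that depends only logarithmically on the a priori norm bound $B$. Sun, Dong, Qiu, Yi and Cormode asked whether such an estimate can be accompanied by a confidence region. We show that the cost is governed by an explicit number $H$, computed from the budgets and the failure probability $\beta\le 1/10$.

When $H$ exceeds a constant multiple of $\ln(1/\beta)$, every valid confidence ball has median radius $\Omega(BH)$ on *every* instance, however interactive the protocol. A one-round protocol achieves $O(BH)$ plus a term proportional to the radius of the data. This total is minimax optimal up to a constant if, in addition, the budgets are at most $1+d/\ln(1/\beta)$ in dimension $d$ and the bound on the data radius exceeds a constant multiple of $\sqrt d$.

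For fixed $\beta$ and $n$ users with common budget $r\ln n$, $H$ has order $n^{1/2-r}$ when $0<r\le 1/4$, and $n^{(1-\sqrt r)^2}$ when $1/4\le r<1$. For large $B$, and allowing a shared coin, we also find to second order the budget at which the dependence on $B$ disappears.

## 1 Introduction

An analyst who receives a private sum needs to know how far it can be trusted. For the Gaussian mechanism, the distribution of the error is public. Instance-specific mechanisms can be far more accurate, but their error depends on data that the analyst never sees.

We study this issue in the model of Sun et al. [1]. Each of $n$ users holds a vector $\mathbf I(u)\in\{0,\dots,B\}^d$ of Euclidean norm at most $B$, and has a public budget $\Phi(u)>0$ for zero-concentrated differential privacy (zCDP). The target is $\mathrm{Sum}(\mathbf I)=\sum_u\mathbf I(u)$.

For a common budget $\rho$, the Gaussian mechanism has error of order $B\sqrt{nd/\rho}$. Up to logarithmic factors, the protocols of [1] replace $B$ by the radius $\mathrm{rad}(\mathbf I)=\max_u\|\mathbf I(u)\|$ or the diameter $\omega(\mathbf I)=\max_{u,v}\|\mathbf I(u)-\mathbf I(v)\|$. Section 7 of [1] asks for confidence regions to go with these estimates.

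The obstacle is that a few users may hold very large values without being noticed. A point estimate can ignore this possibility, because such users also enlarge the error it is allowed. A confidence region has to account for them. The question is therefore how many outliers can hide from *every* private protocol.

Let $\beta$ be the failure probability and put $\ell=\ln(1/\beta)$. For $k\ge1$, define

$$
a(\rho,k)=\begin{cases}
\min\{1,\ 1/(\rho k)\}, & \rho<1,\\
e^{-2\rho}/k, & 1\le\rho\le\ln k,\\
\exp\big(-\rho-2\sqrt{\rho\ln k}\big), & \rho\ge\max\{1,\ln k\}.
\end{cases}\tag{1}
$$

The *hiding number* of $\Phi$ is

$$
H=\min\Big\{h\ge\ell:\ \sum_u a(\Phi(u),h/\ell)\le h\Big\}.\tag{2}
$$

In Section 4 we prove that, if $H\ge3200\ell$, any valid confidence ball has radius $\Omega(BH)$ with probability above $1/2$ on every instance. This includes instances of radius or diameter zero.

In Section 5 we give a one-round protocol which, for any $\Phi$, has confidence radius

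$$
O\big(BH+\mathrm{rad}(\mathbf I)\,K\big).\tag{3}
$$

Here $K$, defined in (4), is a personalized analogue of $\sqrt{n(d+\ell)/\rho}$. No logarithmic factors are hidden. Suppose that $H\ge3200\ell$, all budgets are at most $1+d/\ell$, and $2000\sqrt d\le R\le B$. Then the best confidence radius over instances of radius at most $R$ is $\Theta(BH+RK)$. If the total budget is large enough, a second round replaces the radius in (3) by the diameter.

**Example 1.1.** The running example of [1] has $d=1$, $\mathbf I(u_i)=i$ and $\Phi(u_i)=(n+1-i)^2/n$. Their estimate has error $\tilde O(n^{4/3})$, and the Gaussian confidence interval has width of order $B\sqrt n$. Fix $\beta$. For $4\le k\le n$ we have $\sum_u a(\Phi(u),k)=\Theta(\sqrt{n/k})$, so $H=\Theta(n^{1/3})$. Also $K=O(\sqrt n)$. Hence, for $B\ge n^{7/6}$, the best width on this instance is $\Theta(Bn^{1/3})$. □

**Example 1.2.** Fix $\beta$, let $n$ be large, and let $\Phi\equiv\rho$. Up to a constant factor, $H$ is the solution $k$ of $n\,a(\rho,k)=k$:

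| Budget | Order of $H$ |
|---|---|
| $1/n\le\rho<1$ | $\sqrt{n/\rho}$ |
| $1\le\rho\le\frac14\ln n$ | $\sqrt n\,e^{-\rho}$ |
| $\frac14\ln n\le\rho\le\ln n$ | $\exp\big((\sqrt{\ln n}-\sqrt\rho)^2\big)$ |

At $\rho=\frac12\ln n$ and $d=1$, the optimal coefficient of $B$ is about $n^{0.086}$. The Gaussian interval gives $n^{1/2-o(1)}$, and protocols satisfying pure $\rho$-DP cannot go below order $n^{1/4}$. Budgets of this size occur in the experiments of [1], where they range up to $100$. □

Section 6 asks when the term in $B$ can be removed altogether, so that the confidence radius is at most $\mathrm{poly}(n)\cdot\max\{\mathrm{rad}(\mathbf I),1\}$. Take a common budget, fixed $\beta$, and $B$ at least a suitable power of $n$, and allow a shared coin. Then the threshold is

$$
\sqrt\rho=\sqrt{\ln(n\ln B)}-\sqrt{\ln\tfrac1{1-2\beta}}+o(1).
$$

## 2 Related Work

Radius- and diameter-dependent estimation with a common budget is due to Huang, Liang and Yi [2], and [1] extends it to personalized budgets. Tight rates for i.i.d. data are given by Aliakbarpour et al. [3] for pure local budgets at most one, and by Dong and Ge [4] for Gaussian data in the central model. These are guarantees for point estimates.

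Private confidence intervals have been studied in the central model [5, 6], and in the local model for Gaussian and bounded i.i.d. data [7, 8]. Khan and Randrianarisoa [9] consider adaptive confidence sets for locally private density estimation. The principle that undetectable alternatives force wide intervals is classical [10, 11].

For a small common budget, an $\Omega(B\sqrt{n/\rho})$ bound follows the lines of known counting lower bounds [12, 13]. Our contribution is the tight dependence on an arbitrary zCDP specification, the matching protocol, and the threshold in Section 6.

With $\rho=r\ln n$, the exponents in Example 1.2 are those of the Ingster–Donoho–Jin boundary for detecting sparse Gaussian mixtures [14, 15]; see [16] for general mixtures. Those results concern a fixed observation channel. Here the channel may be any interactive zCDP protocol, and the number of hidden outliers is determined up to a constant factor.

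We use several existing ideas. Decomposing the divergence of an interactive transcript over users goes back to communication complexity [17] and was brought to local privacy in [18, 19]. Our lower bound on the $RK$ term adapts the method of Duchi and Rogers [18]. Reporting in disjoint dyadic shells is due to Dong et al. [20]. Rare large privacy losses cost little under zCDP, as can also be seen in the analysis of $k$-ary randomized response in [21].

## 3 Preliminaries

Throughout, $0<\beta\le1/10$, so $\ell>2.3$. Norms are Euclidean, and constants are absolute unless stated otherwise. Let $\mathcal X$ be the input domain and $\rho_{\max}=\max_u\Phi(u)$.

A protocol may use public coins and any finite number of rounds. Each message depends on the public history and on the sender's input and private coins. The transcript $T$ consists of all messages and public coins. Its law on instance $\mathbf I$ is $P_{\mathbf I}$.

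**Definition 3.1 (Privacy).** A protocol satisfies *personalized local zCDP*, or $\Phi$-PLCDP, if $D_\alpha(P_{\mathbf I}\|P_{\mathbf I'})\le\alpha\Phi(u)$ for all $\alpha>1$ whenever $\mathbf I,\mathbf I'$ differ only at $u$. Here $D_\alpha$ is the Rényi divergence.

This includes the one-round and composed protocols allowed in [1]. We use three facts from [22]:

- zCDP budgets add under adaptive composition.
- Pure $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP.
- Adding $\mathcal N(0,2/\rho)$ to each coordinate of a vector in the unit ball satisfies $\rho$-zCDP.

**Definition 3.2 (Honesty).** A protocol whose analyzer outputs $(\hat S,\hat r)$ is *honest* if, on every instance, $\|\hat S-\mathrm{Sum}(\mathbf I)\|\le\hat r$ with probability at least $1-\beta$.

A region of diameter $w$ lies in a ball of radius $w$, so our lower bounds apply to regions of any shape.

Put $m=d+\ell$ and $\bar\Phi(u)=\min\{\Phi(u),m/\ell\}$. Let $K\in(0,n]$ be the unique solution of

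$$
\sum_u g_u=K,\qquad\text{where } g_u=\min\Big\{1,\frac{m}{\bar\Phi(u)K}\Big\}.\tag{4}
$$

For a common budget $\rho\le1+d/\ell$, this gives $K=\min\{n,\sqrt{n(d+\ell)/\rho}\}$.

The next lemma records standard consequences of the rectangle property.

**Lemma 3.3.** Let $\mu,\nu$ be product distributions on instances, and let $\mu^u$ be $\mu$ with its $u$th factor replaced by that of $\nu$. For a $\Phi$-PLCDP protocol,

$$
\frac{dP_\nu}{dP_\mu}=\prod_u\frac{dP_{\mu^u}}{dP_\mu},\qquad
\mathrm{KL}(P_\mu\|P_\nu)=\sum_u\mathrm{KL}(P_\mu\|P_{\mu^u}).
$$

Under $\mu$, the inputs are independent given $T$, and the mutual information satisfies $\mathsf I(\mathbf I(u);T)\le\Phi(u)$.

*Proof.* Grouping messages by sender writes the transcript density as $\prod_u p_u(t\mid\mathbf I(u))$ with respect to a fixed measure. Averaging over a product distribution averages each factor separately. This gives both identities and the conditional independence. By independence of the inputs, the mutual information is at most its value conditioned on the other inputs. By convexity, that is at most the largest KL divergence between instances differing at $u$, which is at most $\Phi(u)$. □

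## 4 Lower Bounds

Our first result applies to each instance separately.

**Theorem 4.1.** Suppose $H\ge3200\ell$. On every instance, every honest $\Phi$-PLCDP protocol outputs $\hat r\ge BH/3200$ with probability greater than $1/2$.

The proof, in Appendix A.1, turns each user into an outlier independently with probability proportional to $a(\Phi(u),H/\ell)$. This creates $\Omega(H)$ outliers. The following lemma limits the evidence they leave.

**Lemma 4.2.** Suppose $D_\alpha(Q\|P)\le\alpha\rho$ for all $\alpha>1$. If $k\ge1$ and $0\le a\le a(\rho,k)/2$, then

$$
\mathrm{KL}\big(P\,\|\,(1-a)P+aQ\big)\le4a/k.
$$

In this direction, the divergence adds exactly over users, and it grows only linearly in a large likelihood ratio. Every Rényi order in $(1,2]$ therefore gives a bound. Order $2$ is best when $1\le\rho\le\ln k$, and order $1+\sqrt{(\ln k)/\rho}$ is best for larger $\rho$. This change produces the last case of (1).

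We next add the cost of estimating the data that are actually present. The proof is in Appendix A.2.

**Theorem 4.3.** Suppose $H\ge3200\ell$, $\rho_{\max}\le1+d/\ell$ and $2000\sqrt d\le R\le B$. Let an honest $\Phi$-PLCDP protocol satisfy $\Pr[\hat r\le W]\ge1-\beta$ on every instance whose radius and diameter are at most $R$. Then $W=\Omega(BH+RK)$.

**Remark.** For $d\ge\ell$, the proof of the $RK$ term uses only the accuracy of $\hat S$. It shows that Theorem 5.3 of [1] needs a correction as printed. Taking $s=0$ there gives error $\tilde O(\omega(\mathbf I)\sqrt n)$, which is impossible for $\Phi\equiv1$, large $d$ and $n=\mathrm{poly}(d)$. In their Lemma A.3, the triangle inequality yields the number of truncated users, rather than its square root. The uniform-budget bound quoted in our introduction is unaffected by this change.

## 5 Matching Protocols

In this section we match both lower bounds with one protocol, which is not told the radius of the data.

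**Theorem 5.1.** For every $\Phi,d,B$, Algorithms 1 and 2 form a one-round $\Phi$-PLCDP protocol. On every instance, with probability at least $1-3\beta/4$,

$$
\|\hat S-\mathrm{Sum}(\mathbf I)\|\le\hat r
=O\Big(BH+\min_{\tau\ge0}\Big\{\sum_u(\|\mathbf I(u)\|-\tau)^++\tau K\Big\}\Big).
$$

This also holds for signed integer inputs of norm at most $B$.

Taking $\tau=\mathrm{rad}(\mathbf I)$ gives (3). Moreover, for any fixed $\mathbf I_0$, running the protocol on $\mathbf I-\mathbf I_0$ with bound $2B$ is honest and has radius $O(BH)$ at $\mathbf I_0$. Thus Theorem 4.1 is tight at every instance, with no upper limit on the budgets.

We describe the protocol here and prove the theorem in Appendix A.3. Most users are not outliers, so an outlier count should have very little noise on input zero. A liberal user achieves this by answering rarely but accurately.

**Lemma 5.2.** Let $s\ge0$, $\varepsilon=\rho+2\sqrt{\rho s}$ and $p\le(\rho/\varepsilon)e^{-s}$. Running a pure $\varepsilon$-DP randomizer with probability $p$, and otherwise sending $\bot$, satisfies $\rho$-zCDP.

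**Lemma 5.3.** If $k\ge1$ and $a(\rho,k)<1$, there is a $\rho$-zCDP randomizer mapping a bit $b$ to a number $Y$ such that

$$
\mathbb EY=b,\qquad |Y|\le7k,\qquad \mathbb EY^2\le15k\big(a(\rho,k)+b\big).
$$

Let $J=\lfloor\log_2B\rfloor$. For $0\le j\le J$, put $r_j=2^{-j}B$ and $q_j=1/(4(j+1)^2)$, and set $r_{J+1}=0$. *Shell $j$* consists of the vectors with $r_j/2<\|x\|\le r_j$. Each nonzero input lies in exactly one shell. Let $F(x)\in(\mathbb R^d)^{J+1}$ have block $j$ equal to $x/r_j$ if $x$ is in shell $j$, and zero otherwise.

**Algorithm 1 (Randomizer of user $u$).** Independently of the data, choose task "sum" with probability $1/2$, task $j$ with probability $q_j$, and no task otherwise. Announce the choice.

1. On task $j$, if $a(\Phi(u),H/\ell)<1$, apply Lemma 5.3 with $\rho=\Phi(u)$ and $k=H/\ell$ to the indicator that $\mathbf I(u)$ is in shell $j$. Send the result $Y_u$.
2. On task "sum", if $g_u<1$, send $F(\mathbf I(u))$ with $\mathcal N(0,2/\bar\Phi(u))$ added to each coordinate.

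**Algorithm 2 (Analyzer).**

1. Let $\hat N_j$ be $1/q_j$ times the sum of the reports for task $j$. Put $U_j=(2\hat N_j+44H/q_j^2)^+$.
2. Choose $t\in\{0,\dots,J+1\}$ minimizing $\sum_{j<t}r_jU_j+15r_tK$. Let $\hat r$ be the minimum.
3. Let $G_j$ be the sum of the $j$th blocks of the Gaussian reports. Output $\hat S=2\sum_{j=t}^{J}r_jG_j$ and $\hat r$.

Each user spends the budget on a single task because halving a large budget can increase $H$ by a polynomial factor. Subtracting a constant from it is harmless. That leaves room for a preliminary round to find a center, as shown in Appendix A.4.

**Corollary 5.4.** Let $h=\lceil\log_2(2n)\rceil$, and suppose $\sum_u\min\{\Phi(u),1\}\ge Ch(d+\ln(h/\beta))$ for a large enough constant $C$. There is an honest two-round $\Phi$-PLCDP protocol with $\hat r=O(BH+\omega(\mathbf I)K)$ with probability at least $1-\beta$ on every instance.

This is optimal under the hypotheses of Theorem 4.3. The condition on the total budget does not involve $B$.

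## 6 Removing the Dependence on the Domain Bound

When $H=O(\ell)$, the remaining question is whether even one outlier can hide. For an integer $A\ge1$, call a protocol *$A$-proportional* if it is honest and, on every instance,

$$
\Pr\big[\hat r\le A\max\{\mathrm{rad}(\mathbf I),1\}\big]\ge1-\beta.
$$

For $0<p<1$, define

$$
Z_p=\sum_u e^{-\varepsilon_u},\qquad \varepsilon_u=\Phi(u)+2\sqrt{\Phi(u)\ln(1/p)}.
$$

**Theorem 6.1.** There are constants $C,c>0$, depending only on $p$ and $\beta$, for which the following hold.

1. Let $p<1-2\beta$ and $M=1+\lfloor\log_{2A+2}B\rfloor$. If $B\ge CA$ and $MZ_p\ge C\ln(2M)$, no $\Phi$-PLCDP protocol is $A$-proportional.
2. Let $p>1-2\beta$. If $Z_p\log_2(2B)\le c$, some one-round $\Phi$-PLCDP protocol with a shared coin is $A$-proportional with $A\le C\min\{n,\sqrt{nd}\}$.

In part 2, the divergence is taken over the shared coin as well as the messages, as in Definition 3.1. Private coins suffice if $p>1-\beta$.

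**Corollary 6.2.** Fix $\beta$, $\eta>0$ and an integer $\kappa\ge1$. Let $\Phi\equiv\rho$ and $B\ge n^{\kappa+1}$, and put

$$
\sigma=\sqrt{\ln(n\ln B)}-\sqrt{\ln\tfrac1{1-2\beta}}.
$$

For all sufficiently large $n$ and every $d$, there is no $n^\kappa$-proportional protocol if $\sqrt\rho\le\sigma-\eta$. If $\sqrt\rho\ge\sigma+\eta$, there is a one-round $O(\min\{n,\sqrt{nd}\})$-proportional protocol with a shared coin. Its constant depends on $\beta$ and $\eta$.

The quantity $n\ln B$ counts the possible owners and scales of a single outlier. Both results are proved in Appendix A.5.

## 7 Limitations and Future Directions

The $BH$ term is tight whenever $H\ge3200\ell$. We prove optimality of the $RK$ term only for $\rho_{\max}\le1+d/\ell$ and $R\ge2000\sqrt d$, and its value for larger budgets remains to be determined.

We have not optimized constants or run experiments. The one-round protocol is computationally efficient, but the center-finding step of Corollary 5.4 is not.

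Finally, budgets are public here, and coverage is required on every instance. Assumptions that exclude hidden outliers can permit smaller regions.

## Appendix A: Proofs

The function $a(\rho,k)$ is continuous and nonincreasing in $k$. Hence $\sum_u a(\Phi(u),H/\ell)=H$ whenever $H>\ell$. For $\rho\ge1$, the inequality $2\sqrt{\rho\ln k}\le\rho+\ln k$ gives

$$
a(\rho,k)\ge e^{-2\rho}/k.\tag{5}
$$

### A.1 Proofs of Lemma 4.2 and Theorem 4.1

*Proof of Lemma 4.2.* Let $L=dQ/dP$ and $z=a(L-1)$. Then $z\ge-1/2$ and $\mathbb E_Pz=0$, so the divergence equals $\mathbb E_P[z-\ln(1+z)]$. For $z\ge-1/2$ and $0\le\lambda\le1$,

$$
z-\ln(1+z)\le\min\{z^2,|z|\}\le|z|^{1+\lambda}.\tag{6}
$$

The hypothesis gives $\mathbb E_PL^{1+\lambda}\le e^{\lambda(1+\lambda)\rho}$.

If $\rho<1$, the divergence is at most $a^2(e^{2\rho}-1)\le7\rho a^2\le4a/k$.

If $\rho\ge1$, take $\lambda=\min\{1,\sqrt{(\ln k)/\rho}\}$. Substitution in (1) shows that $a(\rho,k)^\lambda e^{\lambda(1+\lambda)\rho}=1/k$. The divergence is therefore at most

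$$
a^{1+\lambda}\,\mathbb E_P[L^{1+\lambda}+1]\le2a^{1+\lambda}e^{\lambda(1+\lambda)\rho}\le2a/k.\qquad\square
$$

*Proof of Theorem 4.1.* Fix $\mathbf I$, and write $P=P_{\mathbf I}$ and $k=H/\ell$. Divide the users according to whether their first coordinate is at most $B/2$. One group $\mathcal G$ has $\sum_{u\in\mathcal G}a(\Phi(u),k)\ge H/2$. Let $x^*=Be_1$ if this is the lower group, and $x^*=0$ otherwise.

Independently replace the input of each $u\in\mathcal G$ by $x^*$ with probability $a(\Phi(u),k)/200$. Let $Q$ be the resulting transcript law. Lemmas 3.3 and 4.2 give

$$
\mathrm{KL}(P\|Q)\le\frac{4H}{200k}=\frac\ell{50}.\tag{7}
$$

The expected number of replacements is at least $H/400$. By the Chernoff bound, there are at least $H/800$ except with probability $e^{-H/3200}\le\beta$. Each replacement moves the first coordinate of the sum by at least $B/2$, always in the same direction. The sum then moves by at least $BH/1600$.

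Let $E$ be the event $\|\hat S-\mathrm{Sum}(\mathbf I)\|\le\hat r<BH/3200$. On $E$, the ball misses any sum that has moved that far. Honesty thus gives $Q(E)\le2\beta$.

If the theorem failed, we would have $P(E)\ge1/2-\beta\ge0.4$. Pinsker's inequality would give $\mathrm{KL}(P\|Q)\ge0.08$, and data processing would give

$$
\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2\ge0.4\ell-1.
$$

Since $\max\{0.08,\,0.4\ell-1\}\ge\ell/40$, this contradicts (7). □

For the comparison in Example 1.2, pure $\rho$-DP gives $\mathbb E_P(L-1)^2\le e^\rho$. The same proof then works with $e^{-\rho}/k$ in place of $a(\rho,k)$. For fixed $\beta$ and large $ne^{-\rho}$, it yields $\Omega(B\sqrt{ne^{-\rho}})$.

### A.2 Proof of Theorem 4.3

Theorem 4.1, applied to the zero instance, gives $W\ge BH/3200$.

First suppose $\ell>d$. Then $\rho_{\max}\le2$ and $m\le2\ell$. If $K\ge H$, then (4) and (5) give

$$
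K\le\sum_u\min\Big\{1,\frac{2\ell}{\Phi(u)H}\Big\}\le2e^4\sum_u a(\Phi(u),H/\ell)\le2e^4H.
$$

So $RK=O(BH)$ in either case, and we are done.

Now suppose $\ell\le d$. Then $\rho_{\max}\le d$ and $\sum_ug_u^2\Phi(u)\le m\le2d$. Put $s=\lfloor R/\sqrt d\rfloor\ge2000$. Every instance in $\{0,\dots,s\}^d$ has radius and diameter at most $R$. On each of them, $\hat S$ has error at most $W$ with probability at least $0.8$. We prove

$$
W\ge s\sqrt d\,\Big(\frac K{200}-5\sqrt n\Big)
\qquad\text{and}\qquad
W\ge\frac{s\sqrt{nd}}{400}.\tag{8}
$$

The first bound gives $W=\Omega(RK)$ when $K\ge2000\sqrt n$, and the second does so otherwise.

**First bound.** Draw $v$ uniformly from $\{\pm1\}^d$. Given $v$, take independent signs $\xi_{uj}$ with means $\mu_{uj}=g_uv_j/40$, and set $\mathbf I(u)_j=s(1+\xi_{uj})/2$. Let $P_v$ be the transcript law.

Reversing the mean of one sign $\xi_{uj}$ multiplies this law by $1+z$, where

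$$
z=-\frac{2\mu_{uj}}{1-\mu_{uj}^2}\big(\mathbb E_v[\xi_{uj}\mid T]-\mu_{uj}\big)\ge-\frac12.
$$

By (6) and Pinsker's inequality, the KL divergence from $P_v$ to the changed law is at most $\mathbb E_vz^2\le12\mu_{uj}^2\,\mathsf I_v(\xi_{uj};T)$. Independence and Lemma 3.3 give $\sum_j\mathsf I_v(\xi_{uj};T)\le\Phi(u)$. Let $v^j$ be $v$ with coordinate $j$ reversed. Applying Lemma 3.3 again,

$$
\sum_j\mathrm{KL}(P_v\|P_{v^j})\le\frac{12}{1600}\sum_ug_u^2\Phi(u)\le0.015d.
$$

The total variation distance between $P_v$ and $P_{v^j}$, averaged over $j$, is thus below $0.1$. Every estimate of $v$ therefore has at least $0.45d$ wrong coordinates in expectation.

On the other hand, $\mathbb E_v\mathrm{Sum}(\mathbf I)=(sn/2)\mathbf 1+(sK/80)v$. By Markov's inequality, the sum is within $5s\sqrt{nd}$ of this mean with probability at least $0.99$. If the first bound in (8) failed, $\hat S$ would be within $sK\sqrt d/200$ of the mean with probability at least $0.79$. On that event, the signs of $\hat S-(sn/2)\mathbf 1$ have at most $0.16d$ errors. Their expected number of errors would be at most $0.37d$, a contradiction.

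**Second bound.** Draw independent $X_u$ uniformly from $[0,s]^d$ and round each to the nearest integer vector to obtain $\mathbf I(u)$. Put $S=\sum_uX_u$. The rounding errors have mean zero, so $\|\hat S-S\|\le W':=W+5\sqrt{nd}$ with probability at least $0.79$.

Write $\mathsf h$ for differential entropy. By Lemma 3.3, the $X_u$ are independent given $T$, and $\mathsf h(X_u\mid T)\ge d\ln s-d$. The entropy power inequality states that $e^{2\mathsf h(\sum X_u)/d}\ge\sum e^{2\mathsf h(X_u)/d}$ for independent vectors. Applying it conditionally on $T$, followed by the arithmetic–geometric mean inequality, gives

$$
\mathsf h(S\mid T)\ge d\ln(s\sqrt n)-d.
$$

Also $\mathsf h(S)\le\frac d2\ln(2\pi e\,ns^2/12)$. Hence $\mathsf I(S;T)\le1.2d$.

The coordinates of $S$ are independent and log-concave. Each has density at most the reciprocal of its standard deviation, namely $\sqrt{12/n}/s$. A ball of radius $W'$ has volume at most $(W'\sqrt{2\pi e/d})^d$. Any fixed such ball therefore contains $S$ with probability at most $q=(15W'/(s\sqrt{nd}))^d$.

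Data processing, applied to the joint law of $(S,T)$ and the product of its marginals, gives

$$
0.79\ln(1/q)\le\mathsf I(S;T)+\ln2\le1.9d.
$$

Thus $W'\ge s\sqrt{nd}/170$. Since $s\ge2000$, the second bound follows. □

### A.3 Proofs of Lemmas 5.2 and 5.3 and Theorem 5.1

*Proof of Lemma 5.2.* Fix $\lambda>0$, and put $x=\lambda\varepsilon$ and $y=\lambda(1+\lambda)\rho$. For any two inputs, $e^{\lambda D_{1+\lambda}}\le1+p(e^x-1)$. We have $x-y=2\lambda\sqrt{\rho s}-\lambda^2\rho\le s$. By concavity of $1-e^{-x}$,

$$
\frac{e^x-1}{e^y-1}=e^{x-y}\,\frac{1-e^{-x}}{1-e^{-y}}\le e^s\max\{1,x/y\}\le e^s\frac\varepsilon\rho.
$$

Therefore $1+p(e^x-1)\le e^y$, as required. □

*Proof of Lemma 5.3.* With probability $1-p$, output $0$. Otherwise flip $b$ with probability $f=1/(1+e^\varepsilon)$, call the result $b'$, and output $Y=(b'-f)/(p(1-2f))$. This is unbiased, and

$$
|Y|\le\frac1{p(1-2f)},\qquad \mathbb EY^2\le\frac{\max\{b,f\}}{p(1-2f)^2}.
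$$

If $\rho<1$, take $p=1$ and $\varepsilon=\sqrt\rho$, which satisfies $\rho$-zCDP. Then $1-2f\ge0.46\sqrt\rho$. The assumption $a(\rho,k)<1$ gives $1/\rho=k\,a(\rho,k)<k$, and both bounds follow.

If $\rho\ge1$, take $s=\min\{\ln k,\rho\}$, $\varepsilon=\rho+2\sqrt{\rho s}\le3\rho$ and $p=e^{-s}/3$. Privacy follows from Lemma 5.2. Here $1-2f\ge0.46$, $1/p\le3k$ and $f/p\le3e^{s-\varepsilon}=3k\,a(\rho,k)$. Both bounds follow again. □

*Proof of Theorem 5.1.* Each task satisfies $\Phi(u)$-zCDP. The task is independent of the input, so $e^{(\alpha-1)D_\alpha}$ for the whole message is the average of its values over tasks. This proves privacy.

**Counts.** Let $N_j$ be the number of users in shell $j$, and let $k=H/\ell$. At most $H$ users have $a(\Phi(u),k)=1$, so $|\mathbb E\hat N_j-N_j|\le H$. The independent centered summands of $\hat N_j$ are bounded by $8k/q_j$. Their total variance is at most $15k(H+N_j)/q_j$.

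Apply Bernstein's inequality with failure probability $\beta q_j/2$, noting that $\ln(4/(\beta q_j))\le\ell/q_j$. It gives

$$
|\hat N_j-N_j|\le H+\frac{\sqrt{30H(H+N_j)}}{q_j}+\frac{6H}{q_j^2}\le\frac{N_j}2+\frac{22H}{q_j^2}.
$$

Since $\sum_jq_j\le1/2$, except with probability $\beta/4$ we have, for all $j$,

$$
N_j\le U_j\le3N_j+88H/q_j^2.\tag{9}
$$

In particular, the shells $j<t$ contribute a vector of norm at most $\sum_{j<t}r_jU_j$ to the sum.

**The remaining shells.** Let $\mathcal V=\{u:g_u<1\}$. By (4) and $\bar\Phi\le m/\ell$,

$$
n-|\mathcal V|\le K,\qquad \sum_{u\in\mathcal V}\frac1{\bar\Phi(u)}\le\frac{K^2}m,\qquad |\mathcal V|\le\frac{K^2}\ell.
$$

The error on shells $j\ge t$ has three parts.

*Omitted users.* Users outside $\mathcal V$ contribute at most $r_tK$.

*Sampling.* Let $n_j$ users of $\mathcal V$ lie in shell $j$. Their sampling error is $E_j=\sum\sigma_u\mathbf I(u)$, where $\sigma_u=1$ on task "sum" and $\sigma_u=-1$ otherwise. These are independent fair signs, so $\mathbb E\|E_j\|\le r_j\sqrt{n_j}$. By bounded differences,

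$$
\Pr\big[\|E_j\|>r_j\sqrt{n_j}\,(1+\sqrt{2x})\big]\le e^{-x}.
$$

For $n_j>0$, take $x=\ln(4|\mathcal V|/(\beta n_j))$. The failure probabilities sum to at most $\beta/4$, and $n_jx\le2|\mathcal V|\ell\le2K^2$. Thus $\|E_j\|\le3r_jK$ for all $j$ simultaneously. The total over $j\ge t$ is at most $6r_tK$.

*Gaussian noise.* Condition on the tasks and the count reports. These determine $t$ and are independent of the Gaussian noise. The noise in $\hat S$ is then spherical Gaussian, with coordinate variance at most

$$
4\cdot\frac43r_t^2\cdot\frac{2K^2}m\le\frac{11r_t^2K^2}m.
$$

A standard Gaussian vector has norm at most $\sqrt d+\sqrt{2\ln(4/\beta)}\le\sqrt{5m}$ except with probability $\beta/4$. The noise is then at most $8r_tK$.

The three parts total at most $15r_tK$, which proves coverage.

**Size of the radius.** Given $\tau$, choose a comparison index $t'$ as follows. If $\tau\le1/2$, take $t'=J+1$. If $\tau>B/2$, take $t'=0$. Otherwise take the largest $t'\le J$ with $r_{t'}\ge2\tau$.

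In all cases $r_{t'}\le4\tau$. An input $x$ in a shell $j<t'$ has $\|x\|\ge2\tau$, so $r_j\le2\|x\|\le4(\|x\|-\tau)$. By (9) and the minimality of $\hat r$,

$$
\hat r\le12\sum_u(\|\mathbf I(u)\|-\tau)^++60\tau K+88H\sum_j\frac{r_j}{q_j^2}.
$$

The last sum is $O(B)$. □

### A.4 Proof of Corollary 5.4

**First round.** Spend $\varphi_u=\min\{\Phi(u),1\}/2$, and write $\varphi=\sum_u\varphi_u$. Put $s_i=2^{-i}B$. The Gaussian kernel is positive definite, so for $0\le i<h$ there are unit vectors $\psi_i(x)\in\mathbb R^{|\mathcal X|}$ with

$$
\langle\psi_i(x),\psi_i(y)\rangle=e^{-\|x-y\|^2/s_i^2}\qquad(x,y\in\mathcal X).
$$

For each $i$, user $u$ sends $\psi_i(\mathbf I(u))$ with Gaussian noise of coordinate variance $2h/\varphi_u$. Average these messages with weights $\varphi_u/\varphi$. The inner product of the average with $\psi_i(c)$ estimates

$$
f_i(c)=\sum_u\frac{\varphi_u}{\varphi}\,e^{-\|\mathbf I(u)-c\|^2/s_i^2}
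$$

with Gaussian error of variance $2h/\varphi$.

Start at $c_0=0$. Given $c_i$, take a maximal $(s_i/8)$-separated set among the points of $\mathcal X$ within distance $s_i$ of $c_i$. It has at most $17^d$ points. Let $c_{i+1}$ be the point with the largest estimate of $f_i$. The noise at step $i$ is independent of $c_i$. By the hypothesis and a union bound, all estimates used are accurate to $0.03$ except with probability $\beta/4$.

Fix one input $x$ of the instance. Suppose $\|c_i-x\|\le s_i$ and $\omega(\mathbf I)\le s_i/8$. Some candidate is within $s_i/8$ of $x$, and it has $f_i\ge e^{-1/16}$. Any candidate farther than $s_i/2$ from $x$ has $f_i\le e^{-9/64}$. These values differ by more than $0.06$, so $\|c_{i+1}-x\|\le s_{i+1}$.

If this induction runs to the end, $\|c_h-x\|\le B/n$. Otherwise it stops at an $i$ with $s_i<8\omega(\mathbf I)$, and the remaining moves total at most $2s_i$. In both cases,

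$$
\max_u\|\mathbf I(u)-c_h\|\le25\,\omega(\mathbf I)+B/n.
$$

**Second round.** Apply Theorem 5.1 to $\mathbf I-c_h$, with bound $2B$ and budgets $\Phi'(u)=\Phi(u)-\varphi_u$. Add $nc_h$ to the estimate. The result is honest for every $c_h$.

We claim that $a(\Phi'(u),k)\le41\,a(\Phi(u),k)$. For $\Phi(u)<1$, the ratio is at most $2$. For $1\le\Phi(u)<3/2$, it is at most $2e^3$ by (5). For larger budgets it is at most $e$, since $\ln a(\rho,k)$ is $2$-Lipschitz in $\rho\ge1$. Consequently $H'\le41H$. Also $K'\le2K$, because $\Phi'\ge\Phi/2$.

Since $K\le n$ and $H\ge1$, the radius is $O(BH+\omega(\mathbf I)K)$. The total failure probability is at most $\beta$. □

### A.5 Proofs of Theorem 6.1 and Corollary 6.2

We first bound the chance of detecting a single outlier.

**Lemma A.1.** Let $P_0$ be the transcript law on the zero instance. Fix $v\in\mathcal X$, and let $P_u$ be the law when only user $u$ is changed to $v$. For an event $E$ with $P_0(E)=x$, and for $0<\tau\le1/2$,

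$$
\min_uP_u(E)\le p+(1+4\tau)x+\frac{2x\ln(1/x)}{\tau Z_p}.
$$

*Proof.* If $x=0$, the last term is read as zero and the claim follows from absolute continuity. Otherwise let $L_u=dP_u/dP_0$. Markov's inequality gives

$$
P_u(L_u>e^{\varepsilon_u})\le\inf_{\lambda>0}e^{\lambda(1+\lambda)\Phi(u)-\lambda\varepsilon_u}=p.
$$

Put $\tilde L_u=L_u\mathbf 1\{L_u\le e^{\varepsilon_u}\}$ and $V=Z_p^{-1}\sum_ue^{-\varepsilon_u}\tilde L_u$. Averaging over $u$ with weights $e^{-\varepsilon_u}/Z_p$ gives

$$
\min_uP_u(E)\le p+\mathbb E_0[V\mathbf 1_E].
$$

Let $z_u=\tau e^{-\varepsilon_u}(\tilde L_u-1)$ and $\Pi=\prod_u(1+z_u)$. Replacing $\tilde L_u$ by $L_u$ can only increase $\Pi$, and by Lemma 3.3 it produces a likelihood ratio. Hence $\mathbb E_0\Pi\le1$. Jensen's inequality then gives $\mathbb E_0[\mathbf 1_E\ln\Pi]\le x\ln(1/x)$.

Since $|z_u|\le\tau$, inequality (6) gives

$$
\ln\Pi\ge\sum_uz_u-\tau\sum_u|z_u|\ge\tau Z_p\big((1-\tau)V-(1+\tau)\big).
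$$

Integrate over $E$ and rearrange, using $(1+\tau)/(1-\tau)\le1+4\tau$ and $1/(1-\tau)\le2$. □

*Proof of Theorem 6.1, part 1.* Suppose an $A$-proportional protocol exists. Put $\gamma=1-2\beta-p>0$ and $G=2A+2$.

First let $M\ge6/\gamma$. The events

$$
E_j=\{G^j\le\|\hat S\|+\hat r\le(2A+1)G^j\},\qquad 0\le j<M,
$$

are disjoint, so some $j$ has $P_0(E_j)\le1/M$. Take $v=G^je_1$. Coverage and the radius guarantee together imply $E_j$, so $P_u(E_j)\ge1-2\beta$ for all $u$. Apply Lemma A.1 with $\tau=1/2$. Since $x\ln(1/x)$ increases on $[0,1/e]$,

$$
\gamma\le\frac3M+\frac{4\ln M}{MZ_p}\le\frac\gamma2+\frac4C.
$$

This is false for large $C$.

Now let $M<6/\gamma$. Then $Z_p\ge C\gamma(\ln2)/6$. The balls of radius $A$ around $Ge_1,2Ge_1,\dots,\lfloor B/G\rfloor Ge_1$ are disjoint. Choose a center $v$ whose ball contains $\hat S$ with $P_0$-probability at most $1/\lfloor B/G\rfloor$. Let

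$$
E=\{\hat r>A\}\cup\{\|\hat S-v\|\le A\}.
$$

Then $P_0(E)\le\beta+1/\lfloor B/G\rfloor$, while honesty gives $P_u(E)\ge1-\beta$. Lemma A.1 with $\tau=\gamma/8$ yields

$$
\gamma\le\frac1{\lfloor B/G\rfloor}+\frac\gamma2+\frac8{\gamma Z_p}.
$$

Since $B/G\ge C/4$, this too is false for large $C$. □

*Proof of Theorem 6.1, part 2.* Fix $p'\in(1-2\beta,p)$ and put $\gamma=\beta-(1-p')/2>0$. For small $c$, the hypothesis forces every budget to be large. Put

$$
\rho_u=\Phi(u)-1,\qquad \varepsilon'_u=\rho_u+2\sqrt{\rho_u\ln(1/p)}.
$$

We may then assume that $\varepsilon'_u\ge\varepsilon_u-2$ and $(\rho_u/\varepsilon'_u)p\ge p'$.

Toss a shared coin with heads probability $p'$. On heads, each user reports their shell, with a separate symbol for zero, by $(J+2)$-ary randomized response with parameter $\varepsilon'_u$. Each user also sends $F(\mathbf I(u))$ with Gaussian noise of coordinate variance $2$. Lemma 5.2 and composition give $\Phi$-PLCDP.

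On heads, some shell report is wrong with probability at most

$$
(J+1)\sum_ue^{-\varepsilon'_u}\le e^2c\le\gamma/2.
$$

Let $t$ be the smallest reported shell index, or $J+1$ if there is none. When all reports are correct, $\mathrm{rad}(\mathbf I)\le r_t\le2\,\mathrm{rad}(\mathbf I)$. By Markov's inequality, the estimate $\sum_{j\ge t}r_jG_j$ then has error at most $r_t\sqrt{6nd/\gamma}$, except with probability $\gamma/2$. Output this ball or the ball $(0,nr_t)$, whichever has the smaller radius.

On tails, output $(0,nB)$ or $(0,0)$ with equal probability. The first always covers the sum, and the second always meets the radius bound. Each of the two requirements therefore fails with probability at most $(1-p')/2+\gamma=\beta$.

If $p>1-\beta$, choose $p'\in(1-\beta,p)$ and $\gamma=\beta-(1-p')$. Let each user toss a private coin, and always use the heads analyzer. The same analysis applies whenever one fixed user of largest norm reports a shell, so the failure probability is at most $1-p'+\gamma=\beta$. □

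*Proof of Corollary 6.2.* Put $\Lambda=\ln(n\ln B)$. For a common budget,

$$
Z_p\ln B=\frac1p\exp\Big(\Lambda-\big(\sqrt\rho+\sqrt{\ln(1/p)}\big)^2\Big).
$$

Choose $p$ on the required side of $1-2\beta$, with $\sqrt{\ln(1/p)}$ within $\eta/2$ of $\sqrt{\ln(1/(1-2\beta))}$.

If $\sqrt\rho\ge\sigma+\eta$, then $Z_p\ln B=O(e^{-\eta\sqrt\Lambda})$, and part 2 applies.

If $\sqrt\rho\le\sigma-\eta$, then $Z_p\ln B=\Omega(e^{\eta\sqrt\Lambda})$. For $A=n^\kappa$, we have $M=\Omega((\ln B)/\Lambda)$ and $\ln(2M)=O(\Lambda)$. Thus $MZ_p/\ln(2M)\to\infty$ and $B/A\ge n$, so part 1 applies. □
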